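# Uniqueness of the Multiday User Equilibrium under Monotone Costs: A Sharp Inertia Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiday user equilibrium (MUE) of Wu, Yin and Lynch, commuters plan $N$ days ahead, pay for switching, and end each cycle in the distribution with which they began it. We study when this equilibrium is unique, assuming logit choices and continuous, monotone travel costs. With symmetric switching costs and constant supply, it is unique for every horizon and every level of inertia. For arbitrary supply and switching costs we find the exact threshold: all instances with inertia level $z$ have a unique MUE if and only if $\cosh z\,\tanh^{N-1}z\le 2$. Here $z=\theta\epsilon/2$ for a uniform switching penalty $\epsilon$ and dispersion parameter $\theta$. For $N\ge3$, the constant 2 remains sharp up to a factor of six in route choice with prescribed route sets and day-dependent tolls. Under constant supply, we also show that every MUE approaches the stationary equilibrium away from the ends of the horizon, at the optimal worst-case rate $\tanh z$.

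## 1. Introduction

An equilibrium model is most useful for evaluating a policy when it predicts a single flow pattern. For the static logit equilibrium, increasing link travel times guarantee this (Fisk 1980). Wu, Yin and Lynch (2022), hereafter WYL, extended equilibrium analysis to commuters who plan over a recurring horizon and dislike changing their choices. They proved that an MUE exists. For route choice with strictly increasing link times, they also obtained two conditional results:

- Two MUEs coincide *if they have the same initial path flow* (their Proposition 4).
- Under constant supply and a long horizon, the link flow is close to the stationary one *either* on day 0 *or* on the middle day (their Proposition 9).

The initial flow is itself an outcome of the model, so the first result leaves uniqueness open.

**A motivating example.** WYL compute an MUE for a weekly cycle with weekday tolls, $\theta=1$, and switching penalties of at most 3. Could the same tolls sustain a second weekly pattern? Our results show that they cannot, on any network with continuous nondecreasing link times. With a penalty of 7, however, there is a network with strictly increasing link times on which a weekly toll schedule sustains two patterns. If the tolls are the same every day, the pattern is unique whatever the penalty.

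For logit choices and continuous monotone costs, our contributions are as follows.

- We prove that the MUE is unique whenever switching costs are symmetric and the supply is the same on days $n$ and $N-n$ for $0<n<N$. This includes constant supply (Proposition 1).
- Without either symmetry, we determine exactly which pairs of horizon and inertia level guarantee uniqueness (Proposition 3, the main result). We also show that uniqueness can fail within the route choice model of WYL (Proposition 4).
- Under constant supply, we replace their dichotomy by an explicit exponential bound on the flows of each type on each day. For positive uniform penalties, the day-0 distribution converges to the stationary one only in a degenerate case (Proposition 5).

Section 2 reviews earlier work and Section 3 describes the model. Section 4 treats uniqueness and Section 5 treats long horizons. Section 6 evaluates the threshold and Section 7 concludes. All proofs are in the Appendix.

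## 2. Related Work

### 2.1. Equilibrium with Inertia

The closest work is WYL, whose model we adopt. For $N=1$ and a uniform penalty, they show that the MUE is a state-dependent stochastic user equilibrium in the sense of Castaldi, Delle Site and Filippi (2019). Proposition 1 identifies the MUE with a static logit equilibrium over multiday itineraries. This uses the known equivalence between Markov and logit assignment (Akamatsu 1996) and leads to a convex program of the type introduced by Fisk (1980).

### 2.2. Mean-Field Games

For a prescribed initial distribution, uniqueness under monotonicity goes back to Lasry and Lions (2007). A second approach makes a best-response operator contractive (Cui and Koeppl 2021; Akbaş et al. 2026; Yan, Aydın and Başar 2026). Its conditions involve the Lipschitz constants of the costs, whereas ours allow arbitrarily steep congestion.

Gomes, Mohr and Souza (2010) proved exponential convergence to a stationary solution in discrete time, at a rate depending on strong monotonicity and concavity constants. Continuous-time results include those of Cardaliaguet and Porretta (2019), Cirant and Porretta (2021), Cecchin et al. (2024), and Cirant and De Bernardi (2025).

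We borrow several tools:

- the Lasry–Lions duality estimate, applied to a linearized system as in Cardaliaguet and Porretta (2019);
- the forward and backward potentials of games with quadratic Hamiltonian (Guéant 2012), a class whose symmetry is also used by Cirant and De Bernardi (2025);
- time reversal, as used for mean-field Schrödinger bridges by Backhoff et al. (2020);
- the contraction coefficient of Birkhoff (1957) and Hopf (1963).

## 3. Model

### 3.1. Model Setting

There are finitely many commuter types $i$. Type $i$ has a finite set of options $S^i$, a dispersion parameter $\theta^i>0$, and a switching cost $d^i:S^i\times S^i\to\mathbb R$. The population state on day $n\in\{0,\dots,N\}$, where $N\ge1$, is
$$\mu_n=(\mu_n^i)_i\in\mathcal X=\prod_i\mathcal P(S^i).$$
Option $s$ has travel cost $f_n^i(s,\mu_n)$. Put
$$F_n^i(\mu)=\theta^i f_n^i(\cdot,\mu),\qquad K^i(s,a)=e^{-\theta^i d^i(s,a)}.$$
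We omit $i$ from formulas that hold for each type separately.

**Assumption 1 (monotone costs).** Each $F_n$ is continuous. There are weights $\lambda_i>0$ with sum 1 such that, for all $n,\mu,\mu'$,
$$[F_n(\mu)-F_n(\mu'),\,\mu-\mu']\ge0,\qquad\text{where }[u,\mu]=\sum_i\lambda_i\sum_s u^i(s)\mu^i(s).$$

In the *route choice model*, $S^i$ is a prescribed set of routes and
$$f_n^i(s,\mu)=\kappa_i\sum_{l\in s}t_l(x_l)+\delta_n(s),\qquad x_l=\sum_i\xi_i\sum_{s\ni l}\mu^i(s).$$
Here $\xi_i>0$ is the weighted demand, $\kappa_i>0$ the value of time, and $\delta_n$ a toll. If the link times $t_l$ are continuous and nondecreasing, Assumption 1 holds with $\lambda_i\propto\xi_i/(\kappa_i\theta^i)$. Indeed, the bracket is then a positive multiple of $\sum_l(t_l(x_l)-t_l(x_l'))(x_l-x_l')$.

**Assumption 2 (inertia level $z$).** The number $z>0$ satisfies, for all $i$ and all $s,s',a,a'\in S^i$,
$$\theta^i\big(d^i(s,a')+d^i(s',a)-d^i(s,a)-d^i(s',a')\big)\le4z.$$

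Every instance satisfies this for some $z$. If $0\le d^i\le\epsilon^i$, one may take $z=\max_i\theta^i\epsilon^i/2$. This applies in particular to the *uniform penalty* $d^i(s,a)=\epsilon^i\mathbf 1_{s\ne a}$. We write
$$\tau=\tanh z,\qquad L_n=\tfrac12\,\tau^{n-1}\cosh z.$$

We measure distance on $\mathcal X$ by the weighted Fisher–Rao metric,
$$D(\mu,\mu')^2=\sum_i\lambda_i\Big(2\arccos\sum_s\sqrt{\mu^i(s)\mu'^i(s)}\Big)^2.$$
This is the geodesic distance for the squared speed $\sum_i\lambda_i\sum_s\dot\mu^i(s)^2/\mu^i(s)$. Geodesics between positive distributions stay positive. Moreover, $D<4$ and $D^2\ge\sum_i\lambda_i\|\mu^i-\mu'^i\|_1^2$.

### 3.2. Individual and Population Behavior

Each commuter minimizes the expected sum, over days $0,\dots,N$, of the travel cost, the switching cost and the entropy term $\theta^{-1}\ln\pi_n(a|s)$. Let $U_n$ be $\theta$ times the optimal value function. The Bellman and flow conservation equations of WYL become
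$$W_n=-\ln\big(Ke^{-U_{n+1}}\big),\qquad U_{n+1}=F_{n+1}(\mu_{n+1})+W_{n+1},\tag{1}$$
$$\pi_n(a|s)=K(s,a)\,e^{W_n(s)-U_{n+1}(a)},\qquad \mu_{n+1}=\mu_n\pi_n,\tag{2}$$
for $0\le n<N$. The terminal condition is $W_N=W^\circ:=-\ln(K\mathbf 1)$. The day-0 cost affects no decision, so we set $F_0=F_N$.

## 4. Uniqueness of the Multiday User Equilibrium

### 4.1. Definition

**Definition 1.** A *mean-field equilibrium* (MFE) with data $(\mu_0,W)$ is a solution of (1)–(2) with initial distribution $\mu_0$ and $W_N=W$. An *MUE* is an MFE with $W=W^\circ$ and $\mu_N=\mu_0$.

Under Assumption 1, each choice of data has exactly one MFE, and an MUE exists (Lemma 1). Let $T(\mu_0)$ be the final distribution of the MFE with data $(\mu_0,W^\circ)$. MUEs correspond to fixed points of $T$. Each MFE determines, for each type, a law $\mathbb P$ of the itinerary $(s_0,\dots,s_N)$.

### 4.2. Reversible Supply

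We begin with a case that needs no bound on inertia.

**Proposition 1.** *Suppose that Assumption 1 holds, that each $d^i$ is symmetric, and that $f_n=f_{N-n}$ for $0<n<N$. Then the MUE is unique and satisfies $\mu_n=\mu_{N-n}$. Its itinerary law is the unique solution of*
$$\mathbb P(s_0,\dots,s_N)\propto\exp\Big(-W^\circ(s_0)-W^\circ(s_N)-\sum_{n=0}^NF_n(\mu_n)(s_n)-\theta\sum_{n=1}^Nd(s_{n-1},s_n)\Big),\tag{3}$$
*where $\mu_n$ collects the day-$n$ marginals of all types.*

The condition on $f_n$ holds under constant supply, and for every supply if $N\le2$.

For route choice with uniform penalties, $W^\circ$ is constant. Then (3) is the first-order condition of the strictly convex program
$$\min_{\mathbb P}\ \sum_{n=0}^N\sum_l\int_0^{x_l(\mu_n)}t_l(x)\,dx+\sum_i\frac{\xi_i}{\kappa_i}\,\mathbb E_{\mathbb P^i}\Big[\sum_{n=0}^N\delta_n(s_n)+\sum_{n=1}^Nd^i(s_{n-1},s_n)+\frac{\ln\mathbb P^i}{\theta^i}\Big].$$

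### 4.3. Arbitrary Supply

Without reversibility, we need to know how strongly the flows respond to the boundary data.

**Proposition 2.** *Under Assumptions 1 and 2, the MFEs with data $(\mu_0,W)$ and $(\mu_0',W')$ satisfy, for $1\le n\le N$,*
$$D(\mu_n,\mu_n')\le L_n\,D(\mu_0,\mu_0')+\tfrac12\,\tau^{N-n}\max_i\operatorname{osc}(W^i-W'^i),\tag{4}$$
*where $\operatorname{osc}u=\max u-\min u$. The inequality is strict if $W=W'$ and $\mu_0,\mu_0'$ are distinct and positive.*

The constants depend neither on the travel costs nor on the numbers of types and options. The factor $L_1$ can exceed 1, because congestion can amplify a disturbance. The next result shows that this factor locates the uniqueness threshold exactly.

**Proposition 3 (main result).** *Fix $N\ge1$ and $z>0$. Every instance satisfying Assumptions 1 and 2 has a unique MUE if and only if*
$$\cosh z\,\tanh^{N-1}z\le2,\tag{5}$$
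*that is, $L_N\le1$. Moreover:*

1. *If $L_N<1$, the iterates of $T$ converge from any starting point to the initial distribution $\mu_0^*$ of the MUE, with $D(T^k\mu_0,\mu_0^*)\le4L_N^k$.*
2. *If $L_N>1$, some instance with one type, four options, affine travel costs and asymmetric switching costs has at least three MUEs.*

Condition (5) holds for all $N$ when $2z\le\ln(7+4\sqrt3)\approx2.63$. For larger $z=\theta\epsilon/2$, it holds exactly when
$$N\ge N^*=1+\frac{\ln(\frac12\cosh z)}{\ln\coth z}.$$
As $\theta\epsilon\to\infty$, we have $N^*=\frac14e^{\theta\epsilon}(\theta\epsilon+O(1))$.

### 4.4. Application to Route Choices

Multiple equilibria also occur with separable link times and a uniform penalty.

**Proposition 4.** *Let $N\ge3$ and $\cosh z\,\tanh^{N-1}z\ge12$. There is a route choice instance with more than one MUE in which:*

- *each origin–destination pair has two prescribed routes;*
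- *all commuters have $\theta=\kappa=1$ and the uniform penalty $\epsilon=2z$;*
- *the link times are positive, $C^1$ and strictly increasing, and only the tolls vary by day.*

Thus, within the route choice model too, the horizon beyond which uniqueness is guaranteed is $\frac14e^{\theta\epsilon}(\theta\epsilon+O(1))$. By Proposition 1, neither the condition $N\ge3$ nor the variation in tolls can be removed.

## 5. Asymptotic Patterns under Constant Supply

In this section $F_n=F$ for all $n$.

**Definition 2 (WYL).** A *stationary MUE* (s-MUE) is a pair $(\bar\mu,\bar U)$ with the following properties. With $\bar W=-\ln(Ke^{-\bar U})$, we have $\bar U=F(\bar\mu)+\bar W$ up to a constant for each type. In addition, $\bar\mu$ is invariant under $\bar\pi(a|s)=K(s,a)e^{\bar W(s)-\bar U(a)}$.

**Proposition 5.** *Under constant supply and Assumptions 1 and 2, an s-MUE exists and its distribution $\bar\mu$ is unique. Furthermore:*

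1. *Every MUE with horizon $N$ satisfies*
$$D(\mu_n,\bar\mu)\le2\cosh z\;\tau^{n-1}+2z\,\tau^{N-n},\qquad1\le n\le N.$$
2. *There is $\mu^\infty\in\mathcal X$ such that every MUE with horizon $N$ satisfies $D(\mu_0,\mu^\infty)\le4L_N$. For uniform penalties $\epsilon^i>0$, we have $\mu^\infty=\bar\mu$ if and only if uniform choices by all types equalize the travel costs within each type.*
3. *The rate $\tau$ in part 1 cannot be replaced by a smaller number valid for all instances, even if the prefactors may depend on the instance.*

The middle-day alternative in Proposition 9 of WYL therefore always holds for long horizons, and it holds for path flows. With positive uniform penalties, and outside the degenerate case in part 2, the day-0 distribution stays a positive distance from $\bar\mu$ as $N\to\infty$.

## 6. Numerical Examples

The table evaluates condition (5) for a uniform penalty.

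| $\theta\epsilon$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Smallest $N$ satisfying (5) | 1 | 3 | 19 | 85 |

The route choice experiments of WYL have $N=7$ and $\theta\epsilon^i\le3$, so we may take $L_7\approx0.65$. Their equilibria, including the one with weekday tolls, are therefore unique. For $\theta\epsilon=7$ we get $L_7\approx8.2$, and Proposition 4 applies.

## 7. Conclusion and Future Work

Monotone costs alone do not make the MUE unique. They do when the system is reversible in time, and otherwise (5) is the exact condition on horizon and inertia that guarantees uniqueness.

Three questions remain. We have not found the exact threshold within the route choice model when $N\ge3$ and $1<L_N<6$. Our results do not cover departure time costs that violate Assumption 1. Finally, each evaluation of $T$ solves a full MFE, so Proposition 3 does not establish convergence of the fictitious play heuristic of WYL.

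## Appendix A. Mean-Field Equilibrium

Multiplying the policies in (2) gives the itinerary law of an MFE:
$$\mathbb P(s_0,\dots,s_N)=\mu_0(s_0)\,e^{W_0(s_0)-W_N(s_N)}\prod_{n=1}^NK(s_{n-1},s_n)\,e^{-F_n(\mu_n)(s_n)}.\tag{6}$$
For two families of laws with the same supports, define
$$J(\mathbb P,\mathbb P')=\sum_i\lambda_i\sum_{s_0,\dots,s_N}(\mathbb P^i-\mathbb P'^i)\ln(\mathbb P^i/\mathbb P'^i),$$
where the inner sum runs over the support. This is nonnegative, and it vanishes only if $\mathbb P=\mathbb P'$.

The next lemma is the standard existence and monotonicity argument, which WYL also use.

**Lemma 1.** *Under Assumption 1, the MFE with given data exists and is unique. It depends continuously on the data and, in the uniform norm, on the costs. An MUE exists. Two MFEs with the same $\mu_0$ satisfy*
$$J(\mathbb P,\mathbb P')\le-[W_N-W_N',\,\mu_N-\mu_N'].\tag{7}$$

*Proof.* Given $(\mu_1,\dots,\mu_N)$, solve (1) backward and then (2) forward from $\mu_0$. This defines a continuous self-map $\Gamma$ of $\mathcal X^N$, whose fixed points are the MFEs. Brouwer's theorem gives one.

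Now insert (6) into $J$. The terms depending only on $s_0$ cancel, because the initial distributions agree. Hence
$$J=-\sum_{n=1}^N[F_n(\mu_n)-F_n(\mu_n'),\mu_n-\mu_n']-[W_N-W_N',\mu_N-\mu_N'].$$
This proves (7) and uniqueness.

Limits of solutions of (1)–(2) are solutions, so compactness and uniqueness give continuity. In particular, $T$ is continuous and has a fixed point. ∎

## Appendix B. Proofs of the Main Results

### B.1. Proof of Proposition 1

Take any MUE. Since $\mu_0=\mu_N$ is positive, (6) can be written as
$$\mathbb P=\exp\Big(-G(s_0)-H(s_N)-\sum_{n=1}^{N-1}F_n(\mu_n)(s_n)\Big)\prod_{n=1}^NK(s_{n-1},s_n),$$
where $G=-\ln\mu_0-W_0$ and $H=F_N(\mu_N)+W^\circ$.

Let $\tilde{\mathbb P}(s_0,\dots,s_N)=\mathbb P(s_N,\dots,s_0)$. Its day-$n$ marginal is $\mu_{N-n}$. By the two symmetry hypotheses, $\tilde{\mathbb P}$ is given by the same formula, with $G$ and $H$ exchanged and $F_n(\mu_n)$ replaced by $F_n(\mu_{N-n})$.

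The two laws have equal marginals on day 0 and on day $N$. Thus $G$ and $H$ contribute nothing to $J$, and
$$J(\mathbb P,\tilde{\mathbb P})=-\sum_{n=1}^{N-1}[F_n(\mu_n)-F_n(\mu_{N-n}),\,\mu_n-\mu_{N-n}]\le0.$$
So $\mathbb P=\tilde{\mathbb P}$ and $\mu_n=\mu_{N-n}$.

Comparing the two formulas now gives $G(s_0)+H(s_N)=H(s_0)+G(s_N)$ for all $s_0,s_N$. Hence $G-H$ is constant for each type, which yields (3).

Finally, any two solutions of (3) satisfy
$$J=-\sum_{n=0}^N[F_n(\mu_n)-F_n(\mu_n'),\mu_n-\mu_n']\le0,$$
so they coincide. ∎

### B.2. Proof of Proposition 2

We need two lemmas. The first is the Birkhoff–Hopf bound together with its equality case.

**Lemma 2.** *Fix a type, and let $\varphi(s)K(s,a)\psi(a)$ be a probability law with $\varphi,\psi>0$. Define $Pu(s)=\mathbb E[u(a)\mid s]$, with adjoint $P^*g(a)=\mathbb E[g(s)\mid a]$. Under Assumption 2, both operators have $L^2$ norm at most $\tau$ on mean-zero functions. If $g\ne0$ has mean zero and $PP^*g=\tau^2g$, then the event $\{g(s)>0\}$ has probability $1/2$.*

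*Proof.* Let $p\ne p'$ be two rows of $P$, and let $\alpha<1<\beta$ be the extreme values of $p/p'$. Assumption 2 gives $\beta/\alpha\le e^{4z}$. Bounding $t\mapsto(t-1)_+$ by its chord on $[\alpha,\beta]$ gives
$$\sum_a(p-p')_+\le\frac{(1-\alpha)(\beta-1)}{\beta-\alpha}=\frac{(\sqrt\beta-\sqrt\alpha)^2-(1-\sqrt{\alpha\beta})^2}{\beta-\alpha}\le\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\le\tau.$$
Hence $\operatorname{osc}Pu\le\tau\operatorname{osc}u$. The same holds for $P^*$. The eigenvalues of $PP^*$ on mean-zero functions are therefore at most $\tau^2$, which proves the norm bound.

Suppose that $\operatorname{osc}Pu=\tau\operatorname{osc}u>0$. Let $p,p'$ be rows at which $Pu$ is largest and smallest. All the inequalities above are then equalities. So $p/p'$ takes only the values $\alpha$ and $\beta$, and $\alpha\beta=1$. Moreover, $u$ equals its maximum on $B=\{p/p'=\beta\}$ and its minimum elsewhere.

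It follows that $p(B)=\beta/(1+\beta)$ and $p'(B)=1/(1+\beta)$. Thus $u$ takes two values, and
$$\max Pu+\min Pu=\max u+\min u.$$
The same conclusion holds for $P^*$.

If $PP^*g=\tau^2g$, equality of oscillations holds at both steps. So $g$ takes two values, and $\tau^2(\max g+\min g)=\max g+\min g$. The two values are therefore opposite. As $g$ has mean zero, each has probability $1/2$. ∎

Next, suppose that the costs are $C^1$ and that $\mu_0$ is positive. Linearize (1)–(2) at an MFE, denoting variations by dots. For functions attached to day $n$, use the inner product
$$\langle u,u'\rangle=\sum_i\lambda_i\sum_s\mu_n^i(s)u^i(s)u'^i(s)$$
and its norm $|\cdot|$.

Let $g_n=\dot\mu_n/\mu_n$. Let $v_n$ and $b_n$ be $\dot U_n$ and $\dot W_n$, centered under $\mu_n$ for each type. Let $P_nu(s)=\sum_a\pi_n(a|s)u(a)$. By Lemma 2, $\|P_n\|\le\tau$ on centered functions.

Differentiate (1) and the identity
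$$\mu_{n+1}(a)e^{U_{n+1}(a)}=\sum_s\mu_n(s)e^{W_n(s)}K(s,a).$$
This gives, for $0\le n<N$,
$$b_n=P_nv_{n+1},\qquad g_{n+1}+v_{n+1}=P_n^*(g_n+b_n).\tag{8}$$
For $1\le n\le N$, the function $v_n-b_n$ is the centered variation of $F_n(\mu_n)$. Assumption 1 therefore gives
$$\langle g_n,v_n-b_n\rangle\ge0.\tag{9}$$

**Lemma 3.** *Let (8) and (9) hold, and let $1\le n\le N$.*

*(a) If $b_N=0$, then*
$$|g_n|^2\le\tfrac14\tau^{2n-2}\langle g_0,(I-P_0P_0^*)^{-1}g_0\rangle\le L_n^2|g_0|^2.$$

*(b) If $g_0=0$, then $|g_n|\le\tau^{N-n}|b_N|$.*

*Proof.* Put
$$h_n=g_n+b_n,\qquad E_n=\langle g_n,b_n\rangle,\qquad Q_n=\langle g_n,h_n\rangle=|g_n|^2+E_n.$$
By (8), $g_{n+1}=P_n^*h_n-v_{n+1}$ and $\langle P_n^*h_n,v_{n+1}\rangle=\langle h_n,b_n\rangle$. Combining these with (9), we obtain
$$E_{n+1}\le\langle g_{n+1},v_{n+1}\rangle=E_n+|b_n|^2-|v_{n+1}|^2\le E_n-(\tau^{-2}-1)|b_n|^2,\tag{10}$$
$$Q_{n+1}\le\langle g_{n+1},P_n^*h_n\rangle=Q_n-|h_n|^2+|P_n^*h_n|^2\le Q_n-(1-\tau^2)|h_n|^2.\tag{11}$$

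(a) Since $E_N=0$, (10) gives $E_n\ge0$ for all $n$. Hence $|g_n|^2\le Q_n\le|h_n|^2$, and (11) gives $Q_{n+1}\le\tau^2Q_n$.

For the first step, set $A=I-P_0P_0^*$ and complete the square in the middle expression of (11):
$$Q_1\le\langle g_0,h_0\rangle-\langle h_0,Ah_0\rangle\le\tfrac14\langle g_0,A^{-1}g_0\rangle.$$
The claim follows because $\|A^{-1}\|\le(1-\tau^2)^{-1}=\cosh^2z$.

(b) Since $Q_0=0$, (11) gives $Q_n\le0$ for all $n$. Thus $|g_n|^2\le-E_n\le|g_n||b_n|$. This implies $|g_n|\le|b_n|$, and so $-E_n\le|b_n|^2$. Now (10) gives $-E_{n+1}\ge\tau^{-2}(-E_n)$. Therefore
$$|g_n|^2\le-E_n\le\tau^{2(N-n)}(-E_N)\le\tau^{2(N-n)}|b_N|^2.\qquad∎$$

We now prove the proposition in three steps.

*Step 1: $C^1$ costs and positive initial distributions.* A vector in the kernel of $I-\Gamma'$ at an MFE yields a solution of (8)–(9) with $g_0=0$ and $b_N=0$. It vanishes by Lemma 3. By the implicit function theorem and uniqueness, the MFE is a $C^1$ function of its data. Along any path of data, $|g_n|$ is the Fisher–Rao speed of $\mu_n$.

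First move $\mu_0$ to $\mu_0'$ along a geodesic, keeping $W$ fixed. By Lemma 3(a), $\mu_n$ travels a distance of at most $L_nD(\mu_0,\mu_0')$.

Then move $W$ to $W'$ along a segment in unit time. A standard deviation is at most half the oscillation, so $|b_N|\le\frac12\max_i\operatorname{osc}(W^i-W'^i)$. Lemma 3(b) and the triangle inequality give (4).

*Step 2: the general case.* Let $\varphi$ be a smooth probability density with compact support in the relative interior of $\mathcal X$. Define
$$F_n^\varepsilon(\mu)=\int F_n\big((1-\varepsilon)\mu+\varepsilon y\big)\varphi(y)\,dy,\qquad0<\varepsilon<1.$$
These costs are smooth, satisfy Assumption 1 with the same weights, and converge uniformly to $F_n$. By the continuity in Lemma 1, (4) passes to the limit and extends to all initial distributions.

*Step 3: strictness.* Let $W=W'$, and let $\mu_0(t)$, $0\le t\le1$, be the constant-speed geodesic between distinct positive distributions. The costs $F_n^\varepsilon$ are uniformly bounded. Hence $U_1$ stays in a compact set $\mathcal U$ that is independent of $\varepsilon$ and $t$.

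The operators $P_0$ and $P_0^*$ are determined by $\mu_0(t)$ and $U_1$. Define the continuous function
$$R(t)=\max_{U_1\in\mathcal U}\langle g_0(t),(I-P_0P_0^*)^{-1}g_0(t)\rangle\le\cosh^2z\,|g_0(t)|^2.$$
Lemma 3(a) and the limit $\varepsilon\to0$ give
$$D(\mu_n,\mu_n')\le\tfrac12\tau^{n-1}\int_0^1\sqrt{R(t)}\,dt.$$

Suppose that $R(t)=\cosh^2z\,|g_0(t)|^2$. Then $P_0P_0^*g_0=\tau^2g_0$ for some $U_1\in\mathcal U$. Choose a type with $g_0^i\ne0$ and put $B=\{g_0^i>0\}$. By Lemma 2, the function $t\mapsto\mu_0^i(t)(B)$ equals $1/2$ at this time. Its derivative there is positive.

For each of the finitely many pairs $(i,B)$, such times are isolated. So the bound on $R(t)$ is strict almost everywhere, and (4) is strict. ∎

### B.3. Proof of Proposition 3

Fixed points of $T$ are positive. If $L_N\le1$, two distinct fixed points would contradict the strict inequality in Proposition 2. This proves uniqueness. Part 1 follows from (4) and $D<4$.

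It remains to prove part 2. Let $L_N>1$. Then $\cosh z>2$, so $r=1/\sinh z$ lies in $(0,1)$.

*The instance.* Take one type with $\theta=1$ and options $s=(u,w)\in\{-1,1\}^2$. Set
$$d\big((u,w),(u',w')\big)=2z\,\mathbf 1_{w\ne u'}.$$
One may think of $u$ and $w$ as the places where a day's travel starts and ends. Assumption 2 holds, and $K\propto1+\tau wu'$.

Let $\zeta(u,w)=u-rw$. For $k>0$ and $\bar r\in(0,1)$, define
$$F_1(\mu)(s)=-\ln(1+ruw)+k\,\zeta(s)\sum_{s'}\zeta(s')\mu(s'),$$
$$F_n(\mu)(s)=-\ln(1+\bar ruw)\qquad(2\le n\le N).$$
These costs are affine and monotone.

*Reduction to one dimension.* Backward induction in (1) shows that $W_1,\dots,W_N$ are constant functions. Let $m_n$ be the mean of $w$ under $\mu_n$. For $n\ge1$, the policy $\pi_n$ equals $\frac14(1+\tau wu')(1+\bar ru'w')$. Hence
$$m_N=(\tau\bar r)^{N-1}m_1.$$
The first policy is
$$\pi_0(u',w'\mid u,w)\propto(1+\tau wu')(1+ru'w')\,e^{-y\zeta(u',w')},$$
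where $y=k\sum\zeta\mu_1$. Writing $\mathbb E_y$ for expectation under this policy, $y$ solves
$$\frac yk=\sum_{w=\pm1}\frac{1+m_0w}{2}\,\mathbb E_y[\zeta\mid w].$$
The right side is smooth and decreasing in $y$. So $y$ is a smooth function of $m_0$ alone.

It follows that $\mu_1,\dots,\mu_N$ depend on $\mu_0$ only through $m_0$. Write $m_N=\phi(m_0)$, where $\phi:[-1,1]\to(-1,1)$. Each fixed point of $\phi$ gives an MUE, on taking $\mu_0$ to be the resulting $\mu_N$.

*The derivative at zero.* At $y=0$ and given $w$, the signs $u'$ and $u'w'$ are independent, with means $\tau w$ and $r$. Put $\beta=1-\tau^2+\tau^2r^2$. Then
$$\mathbb E_0[w'\mid w]=\tau rw,\qquad\mathbb E_0[\zeta\mid w]=\tau(1-r^2)w,$$
$$\operatorname{Var}_0(\zeta\mid w)=(1-r^2)\beta,\qquad\operatorname{Cov}_0(w',\zeta\mid w)=-\tau^2r(1-r^2).$$
Thus $y(0)=0$ and $\phi(0)=0$. Differentiating at $m_0=0$ gives
$$y'(0)=\frac{\tau(1-r^2)}{k^{-1}+(1-r^2)\beta},\qquad m_1'(0)=\tau r+\tau^2r(1-r^2)\,y'(0).$$

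As $k\to\infty$, $m_1'(0)$ tends to $\tau r/\beta$. Since $\tau r=1/\cosh z$ and $\beta=2/\cosh^2z$, this limit is $\frac12\cosh z$. Therefore $\phi'(0)\to L_N$ as $k\to\infty$ and $\bar r\to1$.

Choose $k$ and $\bar r$ so that $\phi'(0)>1$. By the intermediate value theorem, $\phi$ has a fixed point in each of $(-1,0)$ and $(0,1)$, in addition to 0. ∎

### B.4. Proof of Proposition 4

We construct an MUE at which $\det(I-T')<0$ and then apply degree theory. The hypothesis says that $L_N\ge6$. In particular, $\cosh z\ge12$.

*Step 1: the network.* There are origin–destination pairs $A_1,\dots,A_m$, each with demand $1/m$, and a pair $B$ with demand $\rho^2$. The parameters $m$ and $\rho$ are chosen in Step 4. The shared links are $l_0,\dots,l_m$.

- Route 1 of $A_j$ uses $l_0$ and then $l_j$.
- Route 2 of $B$ uses $l_0,l_1,\dots,l_m$ in order.
- These routes are completed by private links, and each remaining route is a single private link.

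We give $l_1,\dots,l_m$ the same time function, and give all the $A_j$ identical private link times and tolls. By uniqueness of the MFE, $T$ preserves symmetry among the $A_j$. It therefore restricts to a continuous map $T:[0,1]^2\to(0,1)^2$ of the route-1 shares $(p^A,p^B)$. The shared links carry the flows
$$x_{l_0}=p^A+\rho^2(1-p^B),\qquad x_{l_j}=p^A/m+\rho^2(1-p^B)\quad(j\ge1).$$

*Step 2: tolls can implement any cycle.* Prescribe shares $p_0,\dots,p_N\in(0,1)$ for each type, with $p_0=p_N$. For each $n<N$, there is a unique positive $2\times2$ table with marginals $\mu_n,\mu_{n+1}$ and odds ratio $e^{4z}$. This is because the odds ratio increases from $0$ to $\infty$ with the top-left entry. The table depends continuously on its marginals, and its correlation $\sigma_n$ lies in $(0,1)$.

The matrix $K$ has the same odds ratio. So the table has the form $\varphi_n(s)K(s,a)e^{-U_{n+1}(a)}$. Define $W_n$ by the first equation of (1), with $W_N=W^\circ$. Whatever the link times, we can choose tolls so that $F_n(\mu_n)=U_n-W_n$ for $1\le n\le N$. The prescribed cycle is then an MUE. Adding a constant makes all tolls nonnegative.

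*Step 3: the derivative of $T$.* At this MUE, let $k_{l,n}=t_l'(x_{l,n})$. With two routes, each centered function is a multiple of the standardized indicator of route 1, and we identify it with that multiple. Then $P_n$ is multiplication by $\sigma_n$, and (8) gives
$$g_n=\frac{\dot p_n}{\sqrt{p_n(1-p_n)}},\qquad v_n=\frac{\sigma_{n-1}g_{n-1}-g_n}{1-\sigma_{n-1}^2}.$$
Also $b_n=\sigma_nv_{n+1}$ for $n<N$, and $b_N=0$. The remaining linearized equation is
$$v_n-b_n=\sqrt{p_n(1-p_n)}\,\Big(\sum_{l\in\text{route }1}k_{l,n}\dot x_{l,n}-\sum_{l\in\text{route }2}k_{l,n}\dot x_{l,n}\Big).$$

Put $\alpha_n=g_n^A$ and $\beta_n=\rho g_n^B$. Given $(\alpha_0,\beta_0)$, these equations are the first-order conditions for minimizing
$$\sum_{n=1}^N\Big[\frac{(\alpha_n-\sigma^A_{n-1}\alpha_{n-1})^2}{1-(\sigma^A_{n-1})^2}+\frac{(\beta_n-\sigma^B_{n-1}\beta_{n-1})^2}{1-(\sigma^B_{n-1})^2}+\sum_lk_{l,n}\dot x_{l,n}^2\Big].\tag{12}$$
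This quadratic is strictly convex for any slopes $k_{l,n}\ge0$.

Let $M$ be the resulting linear map $(\alpha_0,\beta_0)\mapsto(\alpha_N,\beta_N)$. It depends continuously on the shares and slopes. Since $p_0=p_N$, it is similar to $T'$ at the MUE.

*Step 4: choice of shares and slopes.* The table with marginal shares $(\frac12,\frac12)$ has correlation $\tau$, and $\tau^2>2/3$. With shares $(\frac12,p)$, the covariance is at most $(1-p)/2$, so the squared correlation is at most $(1-p)/p$. By continuity, some $p^*\in(\frac12,\frac35]$ gives correlation $\sigma=\sqrt{2/3}$. Set
$$c=4p^*(1-p^*),\qquad m=\lceil\tfrac12c\cosh z\rceil,\qquad\rho=\frac{\sqrt c}{m},\qquad\eta=\frac cm,\qquad\chi=\tfrac12\eta\cosh z.$$
Then $\frac{24}{25}\le c<1$, $m\ge6$, and $1-\frac1m<\chi\le1$.

Take $p_1^B=p_2^A=p^*$, and let all other shares be $\frac12$. This is a cycle because $N\ge3$. The correlations are
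$$\sigma_1^A=\sigma_2^A=\sigma_0^B=\sigma_1^B=\sigma,$$
and all others equal $\tau$.

Give slope $k$ to $l_0$ on day 1 and to $l_1,\dots,l_m$ on day 2. Let all other slopes be zero for now. As $k\to\infty$, the minimizer of (12) converges to the minimizer subject to $\dot x_{l_0,1}=0$ and $\dot x_{l_j,2}=0$ for $j\ge1$. These constraints read
$$\alpha_1=\eta\beta_1,\qquad\alpha_2=\beta_2.$$

At this minimizer the terms with $n\ge3$ vanish. Hence $\alpha_N=\sigma\tau^{N-3}\beta_2$ and $\beta_N=\tau^{N-2}\beta_2$. The pair $(\beta_1,\beta_2)$ minimizes
$$\cosh^2z\,(\eta\beta_1-\tau\alpha_0)^2+3(\beta_1-\sigma\beta_0)^2+3(\beta_2-\sigma\eta\beta_1)^2+3(\beta_2-\sigma\beta_1)^2.$$
The solution is
$$\beta_2=\tfrac12\sigma(1+\eta)\beta_1,\qquad\beta_1=\frac{2\chi\tau\cosh z\;\alpha_0+3\sigma\beta_0}{4\chi^2+3+(1-\eta)^2}.$$

The limiting matrix $M$ therefore has rank one and positive entries. Its trace satisfies
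$$\operatorname{tr}M\ge\frac{\partial\alpha_N}{\partial\alpha_0}\ge\frac{\tau^{N-2}\cosh z}{12}(1+\eta)\frac{2\chi}{1+\chi^2}\ge\frac{L_N}{6}\Big(1+\frac{24}{25m}\Big)\Big(1-\frac1{m^2}\Big)>1.$$
So $\det(I-M)=1-\operatorname{tr}M<0$ in the limit. The determinant is also negative for some finite $k$.

*Step 5: realization.* Perturb the shares and slopes slightly, keeping $p_0=p_N$, the symmetry among the $A_j$, and $\det(I-M)<0$. Make all slopes positive. Each link flow is a nonconstant affine function of that day's shares. We can therefore also arrange that, on each link, the flows on days $1,\dots,N$ are distinct.

Choose positive $C^1$ link times with $t_l'>0$ and $t_l'(x_{l,n})=k_{l,n}$. Then choose tolls as in Step 2.

The prescribed MUE is a nondegenerate zero of $I-T$ with index $-1$. Since $T$ maps the closed square into its interior, $I-T$ has degree $+1$ on the open square. Hence $T$ has another fixed point. ∎

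### B.5. Proof of Proposition 5

*Existence.* For $(\mu,h)\in\mathcal X^2$, let $\pi^h(a|s)=K(s,a)h(a)/(Kh)(s)$. Map $(\mu,h)$ to $(\mu\pi^h,h^+)$, where $h^+$ is $e^{-F(\mu)}Kh$ normalized for each type. This map is continuous, so it has a fixed point. There $h$ and $\mu$ are positive, and $(\mu,-\ln h)$ is an s-MUE.

*Part 1 and uniqueness.* For any horizon, the constant sequence $\bar\mu$ is the flow of the MFE with data $(\bar\mu,\bar W)$.

Assumption 2 says that $K(s,a)K(s',a')\le e^{4z}K(s',a)K(s,a')$. Multiply by $h(a)h'(a')$, for positive $h$ and $h'$, and sum over $a,a'$. This gives
$$\operatorname{osc}(\ln Kh-\ln Kh')\le4z.$$
In particular $\operatorname{osc}(W^\circ-\bar W)\le4z$, and part 1 follows from (4).

The same bound applies to the distributions of two s-MUEs. Taking $N=2n$ and letting $n\to\infty$ shows that they coincide.

*Part 2.* Take MUEs $\mu$ and $\mu'$ with horizons $N\le N'$. The last $N+1$ days of $\mu'$ form an MFE with horizon $N$ and terminal value $W^\circ$. By (4),
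$$D(\mu_0,\mu_0')=D(\mu_N,\mu'_{N'})\le4L_N.$$
Since $L_N\to0$, the limit $\mu^\infty$ exists, does not depend on the MUEs chosen, and satisfies the stated bound.

Now let the penalties be uniform and positive. If uniform choices equalize the costs within each type, the constant uniform sequence is both the s-MUE and an MUE for every $N$. Hence $\mu^\infty=\bar\mu$.

Conversely, suppose that $\mu^\infty=\bar\mu$. Let hats denote the MFE with horizon $N$ and data $(\bar\mu,W^\circ)$. Comparing it with an MUE through (4) shows that $\hat\mu_N\to\bar\mu$ as $N\to\infty$.

Let $\bar{\mathbb P}$ be the stationary itinerary law. By (7), $J(\hat{\mathbb P},\bar{\mathbb P})\to0$. Pinsker's inequality and the positivity of $\bar\mu$ then give $\hat\pi_{N-1}\to\bar\pi$. But
$$\hat\pi_{N-1}(a|s)\propto K(s,a)e^{-F(\hat\mu_N)(a)-W^\circ(a)},\qquad\bar\pi(a|s)\propto K(s,a)e^{-F(\bar\mu)(a)-\bar W(a)}.$$
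So $\bar W-W^\circ$ is constant, that is, $Ke^{-\bar U}\propto K\mathbf 1$.

For a positive uniform penalty, $K$ is invertible and symmetric, with constant row sums. Therefore $\bar U$, $\bar W$ and $F(\bar\mu)$ are constant for each type. The policy $\bar\pi$ is then positive and doubly stochastic, so $\bar\mu$ is uniform. Thus uniform choices equalize the costs.

*Part 3.* Take one type with two options, $\theta=1$, the uniform penalty $2z$, and flow-independent costs $F=(0,\gamma)$ with $\gamma>0$. By part 2, $\mu^\infty\ne\bar\mu$.

Here $e^{-U_n}=(\operatorname{diag}(e^{-F})K)^{N-n+1}\mathbf 1$. By the Perron–Frobenius theorem, $\pi_n\to\bar\pi$ for each fixed $n$ as $N\to\infty$. Consequently,
$$\mu_n-\bar\mu\longrightarrow\sigma_\gamma^{\,n}(\mu^\infty-\bar\mu),\qquad\sigma_\gamma=\bar\pi(1|1)-\bar\pi(1|2).$$
A bound $D(\mu_n,\bar\mu)\le C(q^n+q^{N-n})$ with $q<1$, valid for all $n$ and $N$, therefore forces $q\ge\sigma_\gamma$. Since $\sigma_\gamma\to\tau$ as $\gamma\to0$, no rate below $\tau$ holds for all instances. ∎
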